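# Gaussian Vector Balancing with Non-Uniform Constraints: An Algorithm and a Matching Low-Degree Barrier

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the problem of finding $\sigma\in\{-1,1\}^n$ with $|\langle\sigma,X_j\rangle|\le t_j$ for $1\le j\le d$. The $X_j$ are the rows of a standard Gaussian matrix, and the tolerances $t_j$ are arbitrary numbers between $(\log\log n)^2$ and $o(\sqrt n)$. A Brownian control problem attaches a single number to the tolerances, their load $\rho$. If $\rho\le1-\epsilon$, a randomized polynomial-time algorithm finds a solution with high probability. If $\rho\ge1+\epsilon$, every rule for selecting solutions is unstable: resampling one column changes $\Omega(\min_j t_j^2)$ signs. Consequently, suitably normalized functions of degree $o(\min_j t_j^2)$ cannot come close to a solution. For equal tolerances and $(\log n)(\log\log n)^5\le d=o(n)$, the two results meet at $2\ell_\star\sqrt{d/(\pi\log(n/d))}$, where $\ell_\star$ is the constant governing online vector balancing. The barrier comes from a shattering property of the entire solution space.**

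## I. Introduction

Let $M\in\mathbb R^{d\times n}$ have i.i.d. standard normal entries, with rows $X_1,\dots,X_d$ and columns $Y_1,\dots,Y_n$. The vector balancing problem asks for signs $\sigma\in\Sigma_n\triangleq\{-1,1\}^n$ that make $M\sigma$ small. In a randomized controlled trial (RCT), $Y_i$ lists the covariates of participant $i$, and $M\sigma$ is the imbalance between the two arms.

Kızıldağ [1] proposed giving each covariate its own tolerance. For fixed $d$ and tolerances $\sqrt n2^{-c_jn}$, he located the satisfiability threshold at $\sum_jc_j=1$. He also computed how many participants must be reassigned when the population changes. He asked which constraints efficient algorithms can meet, whether the solution space shatters, and what happens for a perceptron with non-uniform constraints.

Algorithms are best understood at the two ends of the range of $d$. For $d=o(n)$, the optimal value of $\|M\sigma\|_\infty$ is $O(\sqrt n2^{-n/d})$ [2], [3]. Differencing reaches $2^{-\Omega(\log^2n/d)}$ when $d=O(\sqrt{\log n})$ [3], and Mallarapu and Sellke [4] proved a nearly matching low-degree bound for $d=1$. Hardness from lattice assumptions appears in [5].

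When $d/n$ is a small constant, online algorithms reach order $\sqrt d$ [6], and an overlap gap stops stable algorithms at order $\sqrt{d/\log(n/d)}$ [7]. The work closest to ours concerns this proportional regime. Huang, Sellke and Sun [8] characterize the reach of Lipschitz algorithms by a stochastic control problem; see also the discussion in [9]. Fiedler, Jackson, Lacker and Niles-Weed [10] do the same for online algorithms, and Jo and Lee [11] prove universality of the online value. Partial coloring [12] accommodates unequal tolerances, but does not give sharp constants.

This paper treats the range between the two ends, with tolerances that may spread over polynomially many scales. For all tolerances between $(\log\log n)^2$ and $o(\sqrt n)$, we give an algorithm and a barrier that match to the leading constant. The barrier requires neither a Lipschitz bound nor concentration of overlaps. It applies to any rule that is stable, with non-vanishing probability, under the replacement of one participant. It is not a lower bound against all polynomial-time algorithms, and we do not prove that our own algorithm is stable.

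Section II defines the model and the load. Section III states the results, Section IV lists open problems, and Section V contains the proofs.

**Notation.** We write $|x|$ for the Euclidean norm, $\|x\|=(\mathbb E|x|^2)^{1/2}$ for a random vector $x$, and $d_H$ for Hamming distance. Logarithms are natural. Asymptotics are as $n\to\infty$, and "w.h.p." means with probability $1-o(1)$. The constants $c,C$ may change from line to line.

## II. Model and Motivation

**Definition 1.** *For tolerances $\boldsymbol t=(t_1\le\dots\le t_d)$, the solution space is*
$$\mathcal F(M,\boldsymbol t)=\{\sigma\in\Sigma_n:\ |\langle\sigma,X_j\rangle|\le t_j\text{ for all }j\}.$$

This is the model of [1], with $d$ and the $c_j$ allowed to depend on $n$. Throughout, we assume
$$(\log\log n)^2\le t_1,\qquad t_d=o(\sqrt n).\tag{1}$$

To define the load, let time $s$ run down from $n$ to $0$. Let $B$ be a standard Brownian motion in $\mathbb R^d$, and write $B(I)$ for its increment over an interval $I$.

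**Definition 2.** *A plan for $\boldsymbol t$ is a progressively measurable drift $b(s)\in\mathbb R^d$, depending only on the increments of $B$ in $(s,n]$, such that*
$$Z\triangleq B((0,n])+\int_0^nb(s)\,ds\ \in\ \prod_j[-t_j,t_j]\quad\text{almost surely}.$$
*The load of $\boldsymbol t$ is*
$$\rho(\boldsymbol t)=\inf_b\ \operatorname*{ess\,sup}_{0<s\le n}\frac{\|b(s)\|}{v(s)},\qquad v(s)\triangleq\sqrt{\tfrac12\log\frac{en}{s}},\tag{2}$$
*where the infimum is over plans.*

With equal tolerances and a constant speed limit, this reduces to the control problem of [10].

*a) The Speed Limit:* Flipping $w$ signs adds noise of variance $4w$ to every coordinate of $M\sigma$. If we pick the $w$ columns best aligned with a given direction, the flips also move $M\sigma$ by about $2w\sqrt{2\log(n/w)}$ in that direction. The ratio of displacement to variance is about $v(4w)$.

*b) Reassignments in RCTs:* In [1], the whole population is replaced. We ask what happens when a single participant is replaced and the same design rule is run again. When the load exceeds one, no rule can absorb this change with few reassignments, whatever its running time.

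## III. Main Results

Fix $\epsilon\in(0,1)$.

### A. Load Below One: An Efficient Algorithm

**Theorem 1.** *Assume (1) and $\rho(\boldsymbol t)\le1-\epsilon$. There is a randomized algorithm that w.h.p. outputs $\sigma\in\mathcal F(M,\boldsymbol t)$. It uses $O(nd)$ real arithmetic operations, after a polynomial-time preprocessing of $\boldsymbol t$. Given any $\sigma^0\in\Sigma_n$ independent of $M$, it can be run so that $d_H(\sigma,\sigma^0)=o(n)$.*

The last claim means that an existing design can be repaired efficiently for a new population.

**Proof Idea** A Gaussian change of variables makes the columns independent of the initial imbalance. We then simulate a plan by flipping signs in rounds of decreasing size. Multi-round schemes of this general shape go back to [13], [14].

### B. Load Above One: Replacing a Single Participant

Let $M'$ be obtained from $M$ by resampling one uniformly chosen column. A *rule* is any measurable map $\mathcal A$ from matrices to $\Sigma_n$. It may use an independent random seed, shared between $M$ and $M'$.

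A function has *column degree* at most $D$ if it is a sum of square-integrable functions of at most $D$ columns each. Polynomials of degree $D$ are examples. Let $\operatorname{clip}$ denote projection onto $[-1,1]^n$.

**Theorem 2.** *Assume (1) and $\rho(\boldsymbol t)\ge1+\epsilon$. There are $c=c(\epsilon)>0$ and $t_*\in\{t_1,\dots,t_d\}$ with the following properties.*

(a) *For every rule $\mathcal A$,*
$$\mathbb P\big[\mathcal A(M)\in\mathcal F(M,\boldsymbol t),\ \mathcal A(M')\in\mathcal F(M',\boldsymbol t),\ d_H(\mathcal A(M),\mathcal A(M'))\le ct_*^2\big]=o(1).$$

(b) *Let $f:\mathbb R^{d\times n}\to\mathbb R^n$ have column degree $o(t_*^2)$ and satisfy $\mathbb E|f(M)|^2=O(n)$. Then w.h.p. no solution lies within Euclidean distance $\sqrt c\,t_*/2$ of $\operatorname{clip}f(M)$.*

Part (b) is strong low-degree hardness in the sense of [15]. The theorem may also be applied to any subfamily of the constraints, or to relaxed tolerances, whose load is still at least $1+\epsilon$.

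### C. Solution Space Geometry: Shattering with Finitely Many Colors

**Theorem 3.** *Under the assumptions of Theorem 2, there are constants $c,C,\chi$, depending only on $\epsilon$, such that the following holds w.h.p. The set $\mathcal F(M,\boldsymbol t)$ can be colored with $\chi$ colors so that each color class splits into clusters of diameter at most $Ct_*^2$, any two of which are more than $ct_*^2$ apart.*

This statement covers every solution, including atypical ones.

**Proof Idea** Tight Lipschitz lower bounds construct a tree of solutions [8], [16]. We instead attach to each solution a small *core*, consisting of the columns about which its imbalance carries much information. The core maximizes an almost supermodular function, so it moves continuously within a color class. We then minimize a potential over the signs in the core. A long monochromatic path would produce columns outside a core that can be compressed, contradicting maximality.

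Maximizing a supermodular function to obtain a canonical set is modeled on Hrushovski's closure [17]. Passing to a locally optimal point is in the spirit of [15], [18].

### D. Evaluating the Load

Lemma 1 below shows that, up to absolute constants,
$$\rho(\boldsymbol t)^2\asymp\max_j\frac{j}{t_j^2\log(en/t_j^2)}.\tag{3}$$
So the $j$-th smallest tolerance must be at least of order $\sqrt{j/\log(n/j)}$. The satisfiability condition of [1] is a sum over the constraints, whereas the load is a maximum over scales.

For equal tolerances, the constant can be identified. Following [10], let $V_T$ be the infimum of those $a$ for which a scalar Brownian motion can be steered into $[-a,a]$ at time $T$ by an adapted drift with $\mathbb Eb(s)^2\le2/\pi$. It is shown there that $V_T$ is nondecreasing, with a limit $\ell_\star\in[1.09,(\pi/2)^{3/2}]$.

**Corollary 1.** *Let $(\log n)(\log\log n)^5\le d=o(n)$. Fix $\lambda>0$, and let every tolerance equal*
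$$t=\lambda\cdot2\ell_\star\sqrt{\frac{d}{\pi\log(n/d)}}.$$
*Then $\rho(\boldsymbol t)\to1/\lambda$. Hence Theorem 1 applies if $\lambda>1$, and Theorems 2 and 3 apply if $\lambda<1$.*

Solutions exist w.h.p. for every $\lambda>0$ [3]. For comparison, when $d/n$ is a small constant, the optimal online tolerance is close to $\ell_\star\sqrt d$ [10], [11]. We expect our constant to agree with the small-margin limit of the threshold in [8].

## IV. Future Work

Three questions remain. First, can the algorithm of Theorem 1 be made stable under the replacement of one participant? Second, how does the load combine with a few much tighter constraints, for which differencing becomes effective? Third, do the results hold for non-Gaussian covariates, as the online results do [11]?

## V. Proofs

Throughout, $n$ is large.

### A. Auxiliary Results

Put $\Gamma=\max_j j/(t_j^2v(t_j^2)^2)$. Since $uv(u)^2$ increases on $(0,n]$,
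$$|\{j:t_j^2\le u\}|\le\Gamma uv(u)^2\qquad(0<u\le n).\tag{4}$$
By Cauchy–Schwarz,
$$\int_0^sv(u)\,du\le s\sqrt{v(s)^2+1/2}.\tag{5}$$

**Clipping.** Fix $\eta\in(0,1/2]$. For $s\in2^{\mathbb Z}$ with $s<n$, let $I_s=(s,2s]\cap(0,n]$. Set $a_{j,s}=\eta t_j^{1/2}s^{1/4}/20$ if $s\le t_j^2$, and $a_{j,s}=0$ otherwise. Then $\sum_sa_{j,s}\le\eta t_j/3$.

To *clip* the increment $\xi=B_j(I_s)$ is to apply, in coordinate $j$ and during $(s/2,s]$, the drift
$$-\frac2s\operatorname{sign}(\xi)\,(|\xi|-a_{j,s})_+.$$
The increment and this drift together contribute at most $a_{j,s}$ to $|Z_j|$. Clipping every increment therefore defines a plan $b^\circ$. On $(s/2,s]$, Gaussian tail bounds give
$$\mathbb E(b_j^\circ)^2\le Cs^{-1}e^{-ct_j/\sqrt s},\qquad\mathbb E(b_j^\circ)^4\le Cs^{-2}e^{-ct_j/\sqrt s},\tag{6}$$
where $c=\eta^2/800$.

By (4), for each $i\in\mathbb Z$, at most $\Gamma2^i(1+|i|)sv(s)^2$ indices satisfy $t_j^2\le2^is$. Hence
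$$\frac1s\sum_je^{-ct_j/\sqrt s}\le\Gamma v(s)^2\sum_{i\in\mathbb Z}2^i(1+|i|)\exp\big(-c2^{(i-1)/2}\big).\tag{7}$$
The series converges. Indices with $t_j^2/s\notin(1/r,r)$ contribute only to its tails, which vanish as $r\to\infty$.

**Lemma 1.** *For an absolute constant $C$, we have $\sqrt\Gamma/6\le\rho(\boldsymbol t)\le C\sqrt\Gamma$.*

*Proof.* The plan $b^\circ$ with $\eta=1/2$ gives the upper bound. For the lower bound, take a plan with $\|b(s)\|\le\rho'v(s)$, and put $u=t_j^2$. Restrict $Z$ to its first $j$ coordinates and subtract its conditional expectation given the increments in $(4u,n]$. The triangle inequality and (5) give
$$\sqrt{4uj}\le\sqrt{uj}+4\sqrt2\,\rho'uv(u).$$
Thus $j\le32\rho'^2uv(u)^2$. □

**Windows.** Let $r\ge2$ be a power of two and $P\ge2$ an integer. Put $q=r^{2P}$ and $m=q-2$.

For $A\subset[d]$ and $\Delta>0$, let $\xi_1,\dots,\xi_m$ be i.i.d. $\mathcal N(0,\Delta I_A)$. A *strategy* is a sequence $h_i=h_i(\xi_1,\dots,\xi_i)$ such that
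$$\sum_{i\le m}(\xi_i+h_i)\in\prod_{j\in A}[-t_j,t_j]\quad\text{almost surely}.$$
Its *speed* is $\max_i\|h_i\|/\Delta$. Let $\beta(A,\Delta)$ be the infimum of the speeds.

For $\ell\in\mathbb Z$, define
$$A_\ell=\{j:r^{2\ell}\le t_j^2<r^{2\ell+2P-2}\},\qquad\Delta_\ell=r^{2\ell-1},\qquad\Delta_\ell'=\frac{\Delta_\ell}{(1-\eta)^2}.$$
Let $\rho_{\rm loc}$ be the maximum of $\beta(A_\ell,\Delta'_\ell)/v(\Delta'_\ell)$ over the nonempty windows $A_\ell$. For these windows, (1) implies that $v(\Delta_\ell)\to\infty$ uniformly. So $v(s)=(1+o(1))v(\Delta_\ell)$ whenever $s\asymp\Delta_\ell$.

Finally, cut each dyadic interval $(s,2s]$ into $q$ equal *cells*.

**Lemma 2.** *Suppose $\rho(\boldsymbol t)\le\rho_0$. There are $r,P$, depending only on $\eta$ and $\rho_0$, for which the following hold.*

(a) *$\rho_{\rm loc}\le\rho(\boldsymbol t)+o(1)$.*

(b) *In polynomial time one can construct a plan $b$ for $(1-\eta/3)\boldsymbol t$ with*
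$$\|b(s)\|\le\Big(\frac{\rho_{\rm loc}}{1-\eta}+\eta\Big)v(s),\qquad\sum_j\mathbb Eb_j(s)^4\le\frac{Cv(s)^2}{s}.\tag{8}$$
*It is constant on each cell, where $b_j$ is computed in $O(1)$ operations from earlier cell increments of $B_j$. It agrees with $b^\circ$ for $s\le t_1^2/q$ and for $s>qt_d^2$. Increments over $I_s$ with $s>qt_d^2$ are cancelled exactly and affect nothing else.*

*Proof.* (a) Take a plan with $\|b(s)\|\le\rho'v(s)$. Replacing $b(B)$ by $(b(B)-b(-B))/2$, we may assume that it is odd. Divide $(0,m\Delta'_\ell]$ into $m$ equal steps, and let $\xi_i$ be the increment of $B$ over the $i$-th step, in the coordinates $A_\ell$.

Let $h_i$ be the conditional expectation, given $\xi_1,\dots,\xi_m$, of the drift accumulated in these coordinates during step $i$. It depends only on $\xi_1,\dots,\xi_i$. The noise and drift before the first step are centered and independent of the $\xi_i$. Thus $\sum_i(\xi_i+h_i)=\mathbb E[Z_{A_\ell}\mid\xi]$ lies in the box. By (5), the speed is at most $(1+o(1))\rho'v(\Delta'_\ell)$.

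(b) *A finite library.* A scalar strategy for $\vartheta$ is a one-dimensional strategy with $\Delta=1$ and tolerance $\vartheta$. Its cost is the vector $(\mathbb Eh_i^2)_{i\le m}$. Call it *simple* if the $h_i$ are rational polynomials, except that $h_m$ also includes the correction moving the endpoint to the nearest point of $[-\vartheta,\vartheta]$. Every scalar strategy of finite cost is an $L^2$ limit of simple ones.

Fix $\eta'>0$ and round the costs of simple strategies up to $\eta'\mathbb N^m$. By Dickson's lemma, every subset of $\mathbb N^m$ has finitely many minimal elements. So for each $\vartheta$ there is a finite library of simple strategies that matches any scalar strategy, up to an extra cost of $2\eta'$ in each step.

Take a nearly optimal strategy for $\beta(A_\ell,\Delta'_\ell)$ and scale it by $1-\eta$. The variance becomes $\Delta_\ell$, the tolerances become $(1-\eta)t_j$, and the speed is divided by $1-\eta$. Conditioning each coordinate on its own noise splits it into scalar strategies without increasing the speed.

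The numbers $(1-\eta)t_j/\sqrt{\Delta_\ell}$ lie in a fixed compact subset of $(0,\infty)$. Round them up to a fixed finite set of rationals, so that the actual tolerances are at most $(1-3\eta/4)t_j$. Then replace each scalar strategy by a library element. By (4) and Lemma 1, $|A_\ell|\le36\rho_0^2q\Delta_\ell v(\Delta_\ell)^2$. Hence, for small $\eta'$, the speed is at most
$$\big(\rho_{\rm loc}/(1-\eta)+\eta/4\big)v(\Delta_\ell).$$
Only the number of constraints using each library element matters, so such a choice can be found by searching $d^{O(1)}$ possibilities.

*Gluing.* For each residue $p$ modulo $P$, define a plan $b^p$ as the sum of three drifts.

1. For $\ell\equiv p$, divide $(2\Delta_\ell,q\Delta_\ell]$ into $m$ steps of length $\Delta_\ell$. Run the strategy for $A_\ell$ on their increments, applying $h_i$ at a constant rate during the next interval of length $\Delta_\ell$.
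2. For the coordinates in these windows, clip all remaining dyadic increments.
3. For all other coordinates, clip every increment.

This is a plan for $(1-\eta/3)\boldsymbol t$. By convexity, so is $b=P^{-1}\sum_pb^p$.

The first drift acts on the intervals $(\Delta_\ell,q\Delta_\ell]$, which are disjoint for $\ell\equiv p$. Its norm is therefore at most $(\rho_{\rm loc}/(1-\eta)+\eta/3)v(s)$. The second involves only pairs with $t_j^2/s\notin(1/r,r)$. By (6) and (7), its norm is at most $\eta v(s)/3$ for large $r$.

Each coordinate receives the third drift for exactly one $p$. The third drifts therefore average to $b^\circ/P$, whose norm is at most $\eta v(s)/3$ for large $P$. This proves the first bound in (8). The second follows from (6), (7) and the finite fourth moments of the library elements. The remaining claims hold by construction. □

### B. Proof of Theorem 1

After multiplying the columns by the signs of $\sigma^0$, we may assume $\sigma^0=(1,\dots,1)$. Put $\eta=\epsilon/8$. The plan of Lemma 2 then satisfies $\|b(s)\|\le(1-4\eta)v(s)$. By (4) and Lemma 1, $d=o(n)$.

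Let $s_0$ be the least power of two above $\sqrt{n(d+t_d^2)}$, and let $s_1$ be the greatest power of two below $\sqrt{t_1}$. Then $s_0=o(n)$, $s_0/t_d^2\to\infty$ and $s_1\to\infty$. The algorithm flips exactly $W=(s_0-s_1)/4$ signs.

**Decoupling.** Let $T=n^{-1/2}\sum_iY_i$ and $a=-2W/(n-2W)$. Draw an independent $g\sim\mathcal N(0,I_d)$, and set
$$T'=aT+\sqrt{1-a^2}\,g,\qquad G_i=Y_i+\frac{T'-T}{\sqrt n},\qquad x_0=\frac{(n-2W)T+2WT'}{\sqrt n}.$$
The centered columns $Y_i-T/\sqrt n$ are independent of $(T,T')$, and $x_0$ is uncorrelated with $T'$. Hence the $G_i$ are i.i.d. standard Gaussian and independent of $x_0$. Also $\mathbb E|x_0|^2\le nd$. If $\sigma$ equals $-1$ exactly on a set $F$ of size $W$, then
$$M\sigma=x_0-2\sum_{i\in F}G_i.\tag{9}$$

**The rounds.** We run the plan from time $s_0$, with $x_0$ in place of $B(I_{s_0})$. The plan cancels this vector by the drift $-2x_0/s_0$ on $(s_0/2,s_0]$, so its endpoint $Z$ is unaffected.

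Each cell of $(s_1,s_0]$ is one round. Consider a cell with upper endpoint $s$, length $4w$ and drift $b$. Reserve $\lceil n(s/n)^\eta\rceil$ new indices for it. Over all cells this uses $o(n)$ indices. Let $e$ be the error left by the preceding round, initially zero, and put
$$h=4wb-e,\qquad u=h/|h|,\qquad\mu=|h|/(2w).$$
If $h=0$, let $u$ be any unit vector.

Flip the first $w$ reserved indices for which $-\langle G_i,u\rangle\in[\mu,\mu+1]$. If there are too few, fill the quota with the first other reserved indices. Draw $\zeta\sim\mathcal N(0,1)$ and define
$$\xi=-2\sum_{i\text{ flipped}}\big(G_i-\langle G_i,u\rangle u\big)+2\sqrt w\,\zeta u.$$
The selection uses only the components along $u$. Therefore $\xi\sim\mathcal N(0,4wI_d)$, independently of earlier rounds, and we give $\xi$ to the plan as the Brownian increment of this cell. Define the new error $e'$ by
$$-2\sum_{i\text{ flipped}}G_i=h+\xi+e'.\tag{10}$$
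If $w$ indices qualified and $|\zeta|\le\sqrt w/2$, then $|e'|\le3w$.

**All rounds succeed.** On $(s_0/2,s_0]$, Markov's inequality gives $|b|\le v(s_0)/2$ w.h.p. On later cells the coordinates of $b$ are independent. By (8) and Chebyshev's inequality, $|b|\le(1-3\eta)v(s)$ except with probability $C/s$. These probabilities sum to $O(1/s_1)$.

Suppose this bound holds and the preceding round succeeded. Then $|e|\le6w$, so $\mu+1\le2(1-2\eta)v(s)$. Each reserved index qualifies with probability at least
$$(2\pi)^{-1/2}e^{-(\mu+1)^2/2}\ge c(s/n)^{1-2\eta}.$$
The expected number of qualifying indices is at least $cs(n/s)^\eta\ge2w$. The round thus fails with probability at most $Ce^{-cw}$. These probabilities also sum to $o(1)$.

**The endpoint.** Extend $B$ independently to $(0,s_1]$. Summing (10) and using (9) gives
$$M\sigma=Z-B((0,s_1])-\int_0^{s_1}b(s)\,ds+e,\qquad|e|\le s_1=o(t_1).$$
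On $(0,s_1]$ we have $b=b^\circ$. By (4), the probability that some $|B_j(I_s)|$ with $s\le s_1$ exceeds $a_{j,s}$ is at most
$$C\sum_je^{-ct_j^{3/4}}\le C\log n\sum_{i\ge0}4^it_1^2\,e^{-c(2^it_1)^{3/4}}.$$
This is $o(1)$ because $t_1\ge(\log\log n)^2$. Outside this event, $b$ vanishes on $(0,s_1]$ and $|B_j((0,s_1])|\le\sum_{s<s_1}a_{j,s}=o(t_j)$, uniformly in $j$. Since $|Z_j|\le(1-\eta/3)t_j$, the output is a solution.

Each column, and each of the $O(\log n)$ rounds, costs $O(d)$ operations. □

### C. Proofs of Theorems 2 and 3

The load is subadditive over disjoint families of constraints, and a single constraint has load $o(1)$ by Lemma 1. Passing to the shortest prefix of $\boldsymbol t$ with load at least $1+\epsilon$, we may therefore assume $\rho\le3$.

Apply Lemma 2(b) with $\eta=\epsilon/8$. It gives a window $A=A_\ell$ and a step $\Delta=\Delta'_\ell$ such that
$$\beta(A,\Delta)\ge(1+\epsilon/2)v(\Delta).\tag{11}$$
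Discard all constraints outside $A$, and let $t_*$ be any tolerance in $A$. Put
$$k=\Delta/4,\qquad L=\log(en/\Delta),\qquad H=kL.$$
Here $H$ is, to leading order, the entropy of $k$ flips. With constants depending only on $\epsilon$,
$$t_j^2\asymp k\ \ (j\in A),\qquad|A|\le CH,\qquad k,L\to\infty,\qquad k+\log n=o(H).\tag{12}$$

We place many instances in a single pool of columns. Let $J\subset[n]$ satisfy $|J|\le\lceil k\sqrt L\rceil$. Give each position in $J$ two independent *optional* columns, and every other position one *fixed* column. Let $y_i\in\mathbb R^A$ be these columns, restricted to $A$ and divided by $\sqrt\Delta$.

A *configuration* $\phi$ has entries $\pm1$ on fixed columns and entries $0,\pm1$ on optional ones. Call it *feasible* if
$$x(\phi)\triangleq\sum_i\phi_iy_i\ \in\ K\triangleq\prod_{j\in A}\big[-t_j/\sqrt\Delta,\ t_j/\sqrt\Delta\big].$$

**Proposition 1.** *There are constants $c_0,C_0,\chi$, depending only on $\epsilon$, such that the following holds w.h.p., uniformly in $J$. The feasible configurations can be colored with $\chi$ colors so that every monochromatic sequence with consecutive Hamming distances at most $c_0k$ has endpoints within distance $C_0k$.*

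We prove this in Section V-E. Taking $J=\varnothing$ gives Theorem 3.

*Proof of Theorem 2(a).* Let $p$ be the probability that both outputs are solutions and are within distance $c_0k/4$. Choose $J$ uniformly among sets of size $\lceil k\sqrt L\rceil$.

Each vertex of the cube $\{0,1\}^J$ selects an instance, and the output of $\mathcal A$ on that instance defines a configuration. A uniformly random edge of the cube gives a pair distributed as $(M,M')$. Call an edge good if the event defining $p$ holds on it. With probability at least $p/2$, at least a $p/2$ fraction of the edges are good. If $p$ does not tend to zero, then along a subsequence this can occur together with the conclusion of Proposition 1.

Give each good edge the color of its endpoint of even weight. Some color spans a graph of average degree at least $p|J|/(2\chi)$. This graph has a subgraph of minimum degree at least $p|J|/(4\chi)$. In that subgraph, we can walk from an even vertex for that many steps without repeating a direction.

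The even vertices of the walk give a monochromatic sequence, with consecutive distances at most $2(c_0k/4+2)\le c_0k$. Its endpoints differ in at least $p|J|/(4\chi)-1$ entries. Proposition 1 now forces $p=O(L^{-1/2})$, a contradiction. Since $k\asymp t_*^2$, part (a) follows.

*Proof of Theorem 2(b).* If $f$ has column degree $D$, the Efron–Stein decomposition gives
$$\mathbb E|f(M)-f(M')|^2\le\frac{2D}{n}\,\mathbb E|f(M)|^2=o(t_*^2).$$
Let $p$ be the probability that some solution lies within $\sqrt c\,t_*/2$ of $\operatorname{clip}f(M)$. By Jensen's inequality, this happens for both $M$ and $M'$ with probability at least $p^2$.

Let $\mathcal A$ return a solution nearest to $\operatorname{clip}f$, when there is one. With probability at least $p^2-o(1)$, its two outputs are solutions at Euclidean distance at most $2\sqrt c\,t_*$, that is, at Hamming distance at most $ct_*^2$. Part (a) gives $p=o(1)$. □

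### D. Proof of Corollary 1

Assumption (1) holds, and Lemma 1 gives $\rho\asymp1$. For $s\asymp t^2$,
$$\frac{t\,v(s)}{\sqrt d}\to\lambda\ell_\star\sqrt{2/\pi}.\tag{13}$$

By Brownian scaling, any speed above $\ell_\star\sqrt{2/\pi}/t$ suffices to steer a scalar Brownian motion into $[-t,t]$, over any horizon. Use such a drift independently in each coordinate and discretize as in Lemma 2(a). By (13), $\rho_{\rm loc}\le1/\lambda+o(1)$. Lemma 2(b), with $\eta\to0$, gives $\limsup\rho\le1/\lambda$.

Conversely, suppose $\rho\to\rho_\infty$ along a subsequence, and fix $T$. Take nearly optimal odd plans. Condition coordinate $j$ on the increments of $B_j$ in $(0,Tt^2]$, and average the resulting scalar drifts over $j$, viewing them as functions of one Brownian motion.

After rescaling, these drifts steer into $[-1,1]$ over the horizon $T$. Their speed bounds converge in $L^2(0,T)$ to the constant $a\sqrt{2/\pi}$, where $a=\rho_\infty\lambda\ell_\star$. All the constraints are closed and convex, so a weak $L^2$ limit is an adapted drift with this speed bound and the same terminal constraint. Scaling gives $V_{a^2T}\le a$. Letting $T\to\infty$ yields $\rho_\infty\ge1/\lambda$. □

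### E. Proof of Proposition 1

Put $R=\sqrt{2H}=\sqrt\Delta\,v(\Delta)$, $\gamma=\epsilon/10$ and $\theta=\epsilon/(8m)$. Let $g$ be a standard Gaussian vector in $\mathbb R^A$.

**Step 1: A potential that noise almost always increases.**

**Lemma 3.** *There is a $(1/R)$-Lipschitz function $\Lambda\ge-1$ on $\mathbb R^A$ such that $\Lambda\le0$ on $K$ and, for every $y$,*
$$\mathbb P\big[\Lambda(y+g)\le\min\{\Lambda(y),0\}+\theta/2\big]\le e^{-(1+4\gamma)H}.\tag{14}$$

*Proof.* Let $W_0=\operatorname{dist}(\cdot,K)$, and define
$$U_i(x)=\min_{|h|\le(1+\epsilon/4)R}W_i(x+h),\qquad W_{i+1}(x)=\big(\mathbb E\,U_i(x+g)^2\big)^{1/2}.$$
These functions are nonnegative, even, convex and $1$-Lipschitz.

Starting at $0$, the successive minimizers lead in $m$ steps to a point whose distance from $K$ has $L^2$ norm $W_m(0)$. Adding the final correction to $h_m$ produces a strategy. So (11) implies $W_m(0)\ge\epsilon R/4$. By convexity and evenness, $W_m\ge\epsilon R/4$ everywhere. Define
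$$\Lambda(x)=\min_{0\le i\le m}\big(W_i(x)/R-i\theta\big).$$
Only (14) needs proof.

The term $i=m$ is at least $\epsilon/8>\theta/2$. On the event in (14), the minimum at $y+g$ is therefore attained at some $i<m$. Comparing with the term $i+1$ at $y$ gives
$$W_i(y+g)\le W_{i+1}(y)-\theta R/2.$$
Let $\mathcal E_i$ be the set of $g$ satisfying this inequality. On the $(1+\epsilon/4)R$-neighborhood of $\mathcal E_i$, the same bound holds for $U_i(y+g)$.

By the Gaussian Poincaré inequality, $U_i(y+g)$ has variance at most $1$, and hence mean at least $W_{i+1}(y)-1$. So the neighborhood has Gaussian measure below $1/2$. Gaussian isoperimetry gives $\mathbb P[\mathcal E_i]\le e^{-(1+\epsilon/4)^2H}$. Summing over $i$ proves (14). □

**Step 2: Description lengths.** Give each fixed column weight $1/k$ and each optional column weight $1/(4k)$. Write $\operatorname{wt}(S)$ for the weight of a set of columns. Then
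$$\sum_Se^{-H\operatorname{wt}(S)}\le(1+e^{-L})^n\,4^{|J|}=e^{o(H)}.\tag{15}$$
For a given difference $z$ of two configurations, $x(z)$ is Gaussian with covariance $\operatorname{var}(z)I$, where $\operatorname{var}(z)=|z|^2/(4k)$. The weights are chosen so that
$$\operatorname{wt}(\operatorname{supp}z)\le\operatorname{var}(z).\tag{16}$$

Divide the range of each matrix entry into $2^{n^3}$ intervals of equal probability. Column $i$ then lies in a box named by a uniformly random string $\omega_i$ of length $\ell_0=n^3|A|$. Fix a representative $\hat y(\omega)$ of each box, divided by $\sqrt\Delta$ like the columns. Call a box *central* if it meets $[-n,n]^A$. Central boxes have sides at most $n^{-5}$. So, for columns in central boxes, passing to representatives changes any $x(z)$ by at most $1$.

Let $\mathsf K(u\mid u')$ be conditional Kolmogorov complexity, measured in nats. Every condition tacitly includes one deterministic string, containing the parameters and a finite table specified in Step 5. We use three standard facts [19], all uniform in the condition:

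- At most $2e^a$ strings have complexity at most $a$.
- A member of a list computable from the condition can be described by its index in the list.
- For strings $u,u'$ of length $n^{O(1)}$, we have $\mathsf K(u,u'\mid u'')=\mathsf K(u\mid u'')+\mathsf K(u'\mid u,u'')+O(\log n)$.

Let $\omega_S$ be the concatenation of the $\omega_i$, $i\in S$, in order and *without their indices*. Define
$$\operatorname{def}(S\mid a)=|S|\ell_0\log2-\mathsf K(\omega_S\mid a).$$
For sets $S,S'$ of size $O(k)$,
$$\operatorname{def}(S\cup S'\mid a)+\operatorname{def}(S\cap S'\mid a)\ge\operatorname{def}(S\mid a)+\operatorname{def}(S'\mid a)-o(H).\tag{17}$$
Indeed, $\omega_{S\cup S'}$ can be described by giving $\omega_{S\cap S'}$ and then, conditionally on it, each of $\omega_{S\setminus S'}$ and $\omega_{S'\setminus S}$. Apply the chain rule to $\omega_S$ and $\omega_{S'}$. The interleaving patterns cost $O(k)=o(H)$.

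The following three events hold w.h.p.

- (G1) Every column lies in a central box.
- (G2) $\operatorname{def}(S\mid\varnothing)\le H\operatorname{wt}(S)+H$ for all $S$.
- (G3) $|x(z)|\le\sqrt{\operatorname{var}(z)}\,(\sqrt{|A|}+2R)$ for every difference $z$ with at most $k$ nonzero entries.

For (G2), the counting fact bounds the failure probability for $S$ by $2e^{-H\operatorname{wt}(S)-H}$, and we sum using (15). For (G3), each $z$ fails with probability at most $e^{-4H}$, and by (15) there are at most $e^{H+o(H)}$ choices. From now on we argue deterministically on these events.

**Step 3: The coloring.** By (12), we can fix constants $\zeta>0$ and $\delta\in(0,\gamma]$ such that
$$\zeta\sqrt{|A|}\le\theta R/20,\qquad\delta(\sqrt{|A|}+2R)\le\theta R/5.\tag{18}$$
Further constants $N,\tau,N_1,c_0$ will be chosen in that order. Let $\phi$ be feasible.

*Rounding.* Consider the grids $\zeta(\mathbb Z+i/N_1)$ for $0\le i<N_1$. For one of them, at most $|A|/N_1$ coordinates of $x(\phi)$ are at distance less than $\zeta/(2N_1)$ from the grid. Round $x(\phi)$ down to this grid, and call the result $a=a(\phi)$.

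Each coordinate of $a$ has $O(1/\zeta)$ possible values. So (G2) and (12) give
$$\operatorname{def}(S\mid a)\le H\operatorname{wt}(S)+C_1H,$$
where $C_1$ does not depend on the constants still to be chosen.

*The core.* For $\lambda\in[1+\gamma,1+2\gamma]$, put
$$F_\lambda(S\mid a)=\operatorname{def}(S\mid a)/H-\lambda\operatorname{wt}(S).$$
The empty set scores $-o(1)$. Hence every maximizer has weight at most $C_2=(C_1+1)/\gamma$, and size at most $4C_2k$.

Let $\lambda_i=1+\gamma+i\gamma/(2N)$ for $0\le i\le2N$, and let $S_i$ maximize $F_{\lambda_i}(\cdot\mid a)$. By telescoping, some odd $i$ satisfies
$$\operatorname{wt}(S_{i-1})-\operatorname{wt}(S_{i+1})\le C_2/N.$$
Set $\lambda(\phi)=\lambda_i$, and call $S(\phi)=S_i$ the *core* of $\phi$.

Suppose a set $S$ is within $3\tau$ of maximizing $F_{\lambda_i}(\cdot\mid a)$. Comparing it with $S_{i\pm1}$ at the parameters $\lambda_{i\pm1}$ shows that
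$$\operatorname{wt}(S_{i+1})-6N\tau/\gamma\le\operatorname{wt}(S)\le\operatorname{wt}(S_{i-1})+6N\tau/\gamma.\tag{19}$$

*The level.* Let $\Lambda^*(\phi)\in[-1,0]$ be the minimum of $\Lambda(x(\psi))$ over all configurations $\psi$ that agree with $\phi$ outside $S(\phi)$.

The color of $\phi$ records its grid, $\lambda(\phi)$ and $\lfloor10\Lambda^*(\phi)/\theta\rfloor$. The number of colors is bounded.

**Step 4: Cores move continuously.** We choose the constants so that any feasible $\phi,\phi'$ of the same color satisfy
$$d_H(\phi,\phi')\le c_0k\quad\Longrightarrow\quad|S(\phi)\triangle S(\phi')|\le\delta k/2.\tag{20}$$
First choose $N$, and then $\tau$, so that $C_2/N+12N\tau/\gamma\le\delta/8$.

By (G3), $|x(\phi)-x(\phi')|^2\le Cc_0H$. The roundings $a,a'$ therefore differ in at most
$$|A|/N_1+CN_1^2c_0H/\zeta^2$$
coordinates. Take $N_1$ large, and then $c_0\le\delta/2$ small. Listing these coordinates and their values describes either rounding from the other in at most $\tau H/2$ nats. Hence, for the common value $\lambda$,
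$$|F_\lambda(S\mid a)-F_\lambda(S\mid a')|\le\tau\quad\text{for all }S.$$

It follows that $S(\phi')$ is within $2\tau$ of maximizing $F_\lambda(\cdot\mid a)$. By (17), the union and the intersection of the two cores are both within $3\tau$ of the maximum. By (19), their weights differ by at most $\delta/8$. This proves (20).

**Step 5: No long monochromatic path.** Let $C_0=8C_2+4$. Suppose $\phi_0,\dots,\phi_p$ is monochromatic, with consecutive distances at most $c_0k$ and $d_H(\phi_0,\phi_p)>C_0k$.

Let $\psi$ attain the minimum defining $\Lambda^*(\phi_0)$. Let $z_s$ be $\psi-\phi_s$ with its entries in $S(\phi_s)$ set to zero. Then $z_0=0$. The vector $z_p$ has more than $4k$ nonzero entries, so $\operatorname{var}(z_p)>1$. By (20), $\operatorname{var}(z_s)$ changes by at most $\delta$ per step. Hence, for some $s$,
$$1\le\operatorname{var}(z_s)\le1+\delta.$$

Write $z=z_s$, $T=\operatorname{supp}z$, $S=S(\phi_s)$ and $a=a(\phi_s)$. The configuration $\psi'=\psi-z$ agrees with $\phi_s$ outside $S$, so $\Lambda(x(\psi'))\ge\Lambda^*(\phi_s)$. Since $\phi_0$ and $\phi_s$ have the same color,
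$$\Lambda(x(\psi))\le\min\{\Lambda(x(\psi')),0\}+\theta/10.$$
Put $\hat x=a+\sum_{i\in S}(\psi'-\phi_s)_i\,\hat y(\omega_i)$. By (18) and (G1), $|\hat x-x(\psi')|\le\theta R/20+1$. Therefore
$$\Lambda\Big(\hat x+\sum_{i\in T}z_i\,\hat y(\omega_i)\Big)\le\min\{\Lambda(\hat x),0\}+\theta/4.\tag{21}$$

This inequality lets us compress $\omega_T$. Hold fixed $a$, $\omega_S$ and the two coefficient lists on $S$ and $T$. List all strings of $|T|$ central boxes that satisfy (21) in place of $\omega_T$. The table in Step 2 consists of these lists, for all possible values of the fixed data. It does not depend on the random columns.

To bound the length of a list, draw $|T|$ fresh Gaussian columns. Their combination with coefficients $z$ has the form $\sqrt{\operatorname{var}(z)}\,g$. If their boxes are on the list and $|g|\le\sqrt{|A|}+2R$, then (18) and (21) imply the event in (14) with $y=\hat x$. So the list contains at most a fraction
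$$e^{-(1+4\gamma)H}+e^{-4H}\le2e^{-(1+4\gamma)H}$$
of all strings of that length.

Given $a$, we can describe $\omega_{S\cup T}$ by giving $\omega_S$, the coefficient lists, the interleaving pattern and the index of $\omega_T$ in its list. The coefficients and the pattern cost $O(k)$. Since $S$ and $T$ are disjoint,
$$\operatorname{def}(S\cup T\mid a)\ge\operatorname{def}(S\mid a)+(1+4\gamma)H-o(H).$$
By (16), $\operatorname{wt}(T)\le1+\gamma$. Thus, for $\lambda=\lambda(\phi_s)$,
$$F_\lambda(S\cup T\mid a)-F_\lambda(S\mid a)\ge1+4\gamma-(1+2\gamma)(1+\gamma)-o(1)>0.$$
This contradicts the maximality of the core $S$ and proves Proposition 1. □
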